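# Whole-Sequence Convergence of Optimization-Inspired Learning with Arbitrary Modules: The Exceptional Data Have Sharp Codimension 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generative, Discriminative and Corrective (GDC) scheme of Liu et al. accepts a learned proposal whenever it does not increase the objective, and then takes a proximal gradient step. Its accumulation points are known to be critical, but its iterates can diverge even on polynomials. We determine how often this can happen. For any lower semicontinuous prior and any smooth fidelity that depends nondegenerately on data in $\mathbb R^q$, we prove that every bounded run converges, whatever the modules do, unless the data lie in one fixed set of Hausdorff dimension at most $q-1/3$. No Kurdyka–Łojasiewicz property is assumed, and accepted steps may have any length. The bound is optimal: we construct a denoising model and a single continuous module whose divergence set has dimension exactly $q-1/3$. For almost all data the convergence is linear.

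## I. Introduction

Many solvers for low-level vision alternate trained networks with steps of a numerical method. The GDC framework of Liu, Liu, Mu, Fan and Luo [1] is a representative example. Its Propagative Control Mechanism (PCM) only compares two objective values, so any network can be used. The main guarantee [1, Proposition 1] treats a coercive sum of a Lipschitz smooth fidelity and a lower semicontinuous prior. It states that the objective descends sufficiently and that every accumulation point is critical.

This guarantee does not say that the computed images converge. The usual remedy is the Kurdyka–Łojasiewicz (KL) property, but here it does not suffice, because PCM places no bound on the length of an accepted step. On the polynomial $(u^2-1)^2$, a module may propose $1$ and $-1$ in turn, and PCM accepts every proposal. Existing whole-sequence theorems therefore restrict the network, or tighten the acceptance test and assume the KL property.

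The double well is fragile, however, since a small linear term separates its two minimum values. This suggests that the original algorithm converges for most data. A general prior may have uncountably many stationary points, so the question cannot be settled by following finitely many smooth branches.

### A. Our Contributions

We keep the algorithm of [1] unchanged and let the data vary.

- We characterize the data for which PCM can diverge. They are exactly those at which two stationary points have the same objective value.
- Our main result is that this set has σ-finite $(q-1/3)$-dimensional Hausdorff measure. Outside it, the whole sequence converges for all modules simultaneously. As a complement, we obtain a linear rate for almost all data.
- We show that the codimension $1/3$ is optimal in every dimension, already for denoising with a prior whose gradient is Lipschitz.

## II. Related Works

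### A. Classical Proximal Methods

Attouch, Bolte and Svaiter [2] proved whole-sequence convergence for KL functions under sufficient decrease and relative error conditions. Later work needs only locally Lipschitz gradients [3], [4]. These arguments bound each step by the decrease it produces, which is impossible under PCM. That accumulation points of proximal gradient methods are proximally stationary is known [5], [6], and Proposition 1(1) adapts this fact.

### B. Safeguarded and Learning-based Iterations

The objective-value test also appears in mAPG [7], APGnc [8] and eFIMA [9]. For APGnc, [8] proves that the objective is constant on the accumulation set and derives KL rates for objective values. The closest whole-sequence result is [9, Theorem 2]. It replaces the test by a first-order error control and assumes a semialgebraic objective. Plug-and-play analyses instead place conditions on the denoiser or its architecture [10], [11].

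### C. Generic Properties of Optimization Problems

Drusvyatskiy, Ioffe and Lewis [12] showed that generic linear perturbations of a semialgebraic function have finitely many, strongly regular critical points. The parameters at which two critical values coincide form the *Maxwell set*. In nondegenerate definable families this set has codimension at least one; see, e.g., [13]. Under linear perturbations, the same bound holds for ties between global minimizers, by the differentiability theory of convex functions [14]. To our knowledge, the exponent $1/3$ for general stationary points is new.

We borrow several tools. The parametrization of subgradient graphs is Minty's [15]. Combining such a parametrization with the Lipschitz Sard theorem, as we do for the linear rate, is the idea behind Mignot's theorem [16, Theorem 9.65] and Fu's generalized Morse theory [17]. Prescribing derivatives on a Cantor set goes back to Whitney [18].

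## III. The GDC Framework with Varying Data

For an image $u\in\mathbb R^n$ and data $\theta\in\mathbb R^q$, consider
$$\min_u\ \Psi_\theta(u):=f_\theta(u)+\phi(u),\qquad f_\theta(u)=f_0(u)+g(u,\theta).\tag{1}$$

**Condition 1.** The prior $\phi:\mathbb R^n\to(-\infty,\infty]$ is proper and lower semicontinuous, $\nabla f_0$ is Lipschitz, and $g$ is $C^2$. For each $\theta$, the gradient $\nabla f_\theta$ is Lipschitz with some constant $L=L(\theta)$.

The proximal gradient step is
$$\mathcal P_\gamma(v)=\arg\min_z\Big\{\phi(z)+\langle\nabla f_\theta(v),z-v\rangle+\frac\gamma2\|z-v\|^2\Big\}.$$

**Algorithm 1 (PCM for the fully-defined model [1]).** Start from the observation $u^0=y$. Given arbitrary modules $\mathcal G^t,\mathcal D^t$, repeat:

1. Compute $u_g=u^t+\mathcal G^t(u^t)$, $u_d=u_g+\mathcal D^t(u_g)$ and $u_c\in\mathcal P_{\gamma^t}(u_d)$.
2. Set $v^t=u_c$ if $\Psi_\theta(u_c)\le\Psi_\theta(u^t)$, and $v^t=u^t$ otherwise.
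3. Choose $u^{t+1}\in\mathcal P_{\gamma^t}(v^t)$.

Our analysis also allows summable increases of the objective. A **run** is any sequence $(u^t,v^t)$ with $\phi(u^0)<\infty$ and
$$\Psi_\theta(v^t)\le\Psi_\theta(u^t)+\varepsilon_t,\qquad u^{t+1}\in\mathcal P_{\gamma^t}(v^t),\tag{2}$$
where $\varepsilon_t\ge0$, $\sum_t\varepsilon_t<\infty$ and $L<\inf_t\gamma^t\le\sup_t\gamma^t<\infty$. With such penalties, Algorithm 1 produces a run with $\varepsilon_t=0$, after discarding the first step if necessary. So do mAPG, APGnc and eFIMA. If $\Psi_\theta$ is coercive, as in [1], every run is bounded.

Some restriction on $\gamma^t$ is needed even for the conclusion of [1]. In particular, the geometric schedule suggested in a footnote there must be excluded. With fidelity $u^2/2$, zero prior, zero modules and $\gamma^t=2^{t+1}$, the iterates from $u^0=1$ tend to the noncritical point $\prod_{t\ge0}(1-2^{-t-1})^2>0$.

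Fix an open set $\mathcal O\subset\mathbb R^n\times\mathbb R^q$. A run is **admissible** if $\{u^t\}$ is bounded and $(u^*,\theta)\in\mathcal O$ for each accumulation point $u^*$. Usually $\mathcal O$ is the whole space, and admissible then means bounded. The next condition says that the data act on every direction of the image. It is the analogue of the twist condition in optimal transport.

**Condition 2.** (a) The $n\times q$ matrix $\partial_\theta\nabla_ug$ has rank $n$ on $\mathcal O$. (b) If $(u,\theta),(u',\theta)\in\mathcal O$ and $u\ne u'$, then $\nabla_\theta g(u,\theta)\ne\nabla_\theta g(u',\theta)$.

## IV. Whole-Sequence Convergence of the Control Mechanism

All proofs are given in the Appendix.

### A. An Exact Criterion

Call $u$ **stationary** for $\theta$ if $\Psi_\theta(u)$ is finite and, for some $\Lambda\ge0$,
$$\Psi_\theta(z)\ge\Psi_\theta(u)-\frac\Lambda2\|z-u\|^2\quad\text{for all }z.$$
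This implies the criticality condition $0\in\partial\Psi_\theta(u)$ of [1]. Let $\mathcal M$ be the set of $\theta$ that have two distinct stationary points $u,u'$ with $(u,\theta),(u',\theta)\in\mathcal O$ and $\Psi_\theta(u)=\Psi_\theta(u')$.

**Proposition 1.** (Criterion for Convergence) *Assume Condition 1 and fix any $\theta$.*

*(1) With $d_t=\|u^{t+1}-v^t\|$ and $\beta=(\inf_t\gamma^t-L)/2$, every run satisfies*
$$\Psi_\theta(u^{t+1})+\beta d_t^2\le\Psi_\theta(u^t)+\varepsilon_t.\tag{3}$$
*In a bounded run, $d_t\to0$, the values $\Psi_\theta(u^t)$ converge to some $\Psi^*$, and every accumulation point is stationary with value $\Psi^*$.*

*(2) All admissible runs converge if and only if $\theta\notin\mathcal M$.*

### B. The Size of the Exceptional Set

The set $\mathcal M$ does not depend on the modules, the initial point or the penalties. Our main result bounds its size.

**Proposition 2.** (Whole-Sequence Convergence of PCM) *Assume Conditions 1 and 2.*

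*(1) The set $\mathcal M$ has σ-finite Hausdorff measure $\mathcal H^{q-1/3}$. Hence, for all $\theta$ outside a set of Hausdorff dimension at most $q-1/3$, the sequences $u^t$ and $v^t$ of every admissible run converge to a common stationary point $u^*$.*

*(2) For Lebesgue almost every $\theta$, every admissible run in which $\varepsilon_t$ vanishes or decays geometrically satisfies*
$$\|u^t-u^*\|+\|v^t-u^*\|\le C\kappa^t$$
*for some $C<\infty$ and $\kappa<1$ depending on the run.*

### C. Optimality of the Exponent

**Proposition 3.** (Sharpness of Codimension $1/3$) *Let $n\ge1$ and $f_y(u)=\frac12\|u-y\|^2$, so that $\theta=y$ and $q=n$. There are a coercive prior $\phi$ with Lipschitz gradient and a continuous map $\mathcal G$, independent of $t$ and $y$, with the following property. For Algorithm 1 with $\mathcal G^t=\mathcal G$, $\mathcal D^t=0$ and $\gamma^t=3$, the set of $y$ for which $\{u^t\}$ does not converge has Hausdorff dimension exactly $n-1/3$.*

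*For $n\ge2$, this remains true if the acceptance test is made strict.*

### D. Highlights and Discussions

The exponent arises from two competing effects. At resolution $r$, only few data can carry more than $M$ stationary branches. For the other data, each pair of branches can tie only within a slab of width about $r^2$. The two estimates balance at $M=r^{-1/3}$, and Proposition 3 realizes this balance at all scales.

The results have limits. They do not decide whether a particular datum lies in $\mathcal M$. The limit need not be a local minimizer, since a module may output a saddle point. The constant $C$ cannot be uniform over modules, since a module may reveal a better basin arbitrarily late.

## V. Applications

**Denoising, Smoothing and Deblurring:** Let $f_0=0$ and $g(u,y)=\frac12\|Au-y\|^2$, where $A\in\mathbb R^{m\times n}$ is injective. Then $\partial_y\nabla_ug=-A^\top$ and $\nabla_yg=y-Au$, so Condition 2 holds on the whole space. If $\phi$ is bounded below, every $\Psi_y$ is coercive. Thus every run converges for all $y$ outside a set of dimension at most $m-1/3$. If the observation noise has a density, Algorithm 1 almost surely converges linearly, whatever the modules are. This covers the $\ell_0$ smoothing model of [1], and non-blind deblurring with any invertible convolution.

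For a fixed operator, injectivity is necessary for such a statement to hold for all priors. Suppose $Ae=0$ with $\|e\|=1$, and take
$$\phi(u)=\|u-\langle e,u\rangle e\|^2+(\langle e,u\rangle^2-1)^2.$$
Every $\Psi_y$ then has two global minimizers, and Proposition 1(2) gives a divergent run.

**Compressive Measurements:** Now let $A$ have any shape, and take $\theta=(A,y)$ and $\mathcal O=\{Au\ne y\}$. Write $e=Au-y$. Moving $\theta$ in the direction $(eb^\top,\langle b,u\rangle e)$ leaves $e$ unchanged and changes $\nabla_ug=A^\top e$ at the rate $\|e\|^2b$. This gives Condition 2(a). Also $\nabla_\theta g=(eu^\top,-e)$ determines $u$ when $e\ne0$, which gives (b).

Suppose that $\phi$ is positively homogeneous of positive degree and positive away from $0$. An example is the $\ell_{0.8}$ prior in a wavelet basis. Then $\Psi_\theta$ is coercive. At a stationary point with $Au=y$, differentiation along the ray through $u$ gives $\phi(u)=0$, so $u=0$ and $y=0$. Hence every run is admissible when $y\neq0$. All runs therefore converge for $(A,y)$ outside a set of codimension at least $1/3$, however few measurements are taken.

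**General Fully-Defined Models:** The choice $g(u,\theta)=-\langle\theta,u\rangle$ always satisfies Condition 2. For any model $\Psi=f_0+\phi$, including interpolation with a fixed mask, draw one arbitrarily small $\theta$ from a density. Almost surely, all bounded runs on $\Psi_\theta$ converge, and their limits satisfy $\operatorname{dist}(0,\partial\Psi(u^*))\le\|\theta\|$.

## VI. Conclusions

A comparison of objective values is enough to make proximal iterations with arbitrary learned modules converge, except on a set of data of codimension at least $1/3$. This requires only lower semicontinuity of the prior and nondegenerate dependence on the data. The codimension cannot be improved, even for Lipschitz smooth denoising models.

## Appendix

### A. Proof for Proposition 1

Put $\psi=f_0+\phi$. For an integer $k\ge1$, let $S_k$ be the set of pairs $(u,p)$ with $\psi(u)<\infty$ and
$$\psi(z)\ge\psi(u)+\langle p,z-u\rangle-\frac k2\|z-u\|^2\quad\text{for all }z.\tag{4}$$
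Since $\nabla_ug(\cdot,\theta)$ is Lipschitz, $u$ is stationary for $\theta$ exactly when $(u,-\nabla_ug(u,\theta))\in S_k$ for some $k$.

The set $S_k$ is closed, and $(u,p)\mapsto\psi(u)$ is continuous on it. Indeed, let $(u_j,p_j)\in S_k$ tend to $(u,p)$. Using (4) at a fixed $z\in\operatorname{dom}\psi$ bounds $\psi(u_j)$ from above, so $\psi(u)<\infty$ by lower semicontinuity. Using it at $z=u$ gives $\limsup_j\psi(u_j)\le\psi(u)$. Thus $\psi(u_j)\to\psi(u)$, and (4) passes to the limit.

*Part (1).* Compare $u^{t+1}$ with $v^t$ in the proximal subproblem and apply the descent lemma. This gives $\Psi_\theta(u^{t+1})+\beta d_t^2\le\Psi_\theta(v^t)$, and (3) follows.

Put $\tau_t=\sum_{j\ge t}\varepsilon_j$. In a bounded run, $\Psi_\theta(u^t)+\tau_t$ is nonincreasing and bounded below. Hence the values converge and $d_t\to0$. Define
$$w^{t+1}=\nabla f_\theta(u^{t+1})-\nabla f_\theta(v^t)-\gamma^t(u^{t+1}-v^t),\qquad p^{t+1}=w^{t+1}-\nabla_ug(u^{t+1},\theta).$$
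Expanding the quadratic in the subproblem around its minimizer $u=u^{t+1}$ gives, for all $z$,
$$\phi(z)\ge\phi(u)-\langle\nabla f_\theta(v^t)+\gamma^t(u-v^t),z-u\rangle-\frac{\gamma^t}2\|z-u\|^2.$$
Add the quadratic lower bound for $f_0$ at $u$. For any $k\ge\sup_t\gamma^t+\operatorname{Lip}(\nabla f_0)$ we obtain
$$(u^{t+1},p^{t+1})\in S_k,\qquad\|w^{t+1}\|\le(L+\gamma^t)d_t\to0.\tag{5}$$
By the properties of $S_k$, every accumulation point is stationary with value $\Psi^*$.

*Part (2).* If $\theta\notin\mathcal M$, part (1) shows that an admissible run has only one accumulation point. So $u^t$ converges, and $v^t$ has the same limit.

Conversely, let $u,u'$ witness $\theta\in\mathcal M$ with a common constant $\Lambda$, and take $\gamma>L+\Lambda$. The descent lemma and stationarity give
$$\phi(z)+\langle\nabla f_\theta(u),z-u\rangle+\frac\gamma2\|z-u\|^2\ge\phi(u)+\frac{\gamma-L-\Lambda}2\|z-u\|^2.$$
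Thus $\mathcal P_\gamma(u)=\{u\}$, and likewise for $u'$. Starting at $u$ and proposing $u'$ and $u$ in turn gives a divergent admissible run. ∎

### B. Proof for Proposition 2

Let
$$Z_k=\{(u,\theta)\in\mathcal O:\ (u,-\nabla_ug(u,\theta))\in S_k\}.$$
These sets increase with $k$ and are relatively closed in $\mathcal O$. The constant $C$ may change from line to line, but never depends on $r$ or $t$.

**Step 1: Lipschitz charts.** For two points of $S_k$, adding the two instances of (4) gives $\langle\Delta p,\Delta u\rangle\ge-k\|\Delta u\|^2$. With $s=p+2ku$, it follows that
$$\langle\Delta s,\Delta u\rangle\ge k\|\Delta u\|^2,\qquad\|\Delta s\|^2\ge\|\Delta p\|^2.$$
So $u$ and $p$ are Lipschitz functions of $s$. Extending them coordinatewise gives Lipschitz maps $U,P:\mathbb R^n\to\mathbb R^n$ with $(U,P)(p+2ku)=(u,p)$ on $S_k$.

Near any point of $\mathcal O$, Condition 2(a) provides $n$ coordinates of $\theta$ whose minor in $\partial_\theta\nabla_ug$ is nonzero. Let $R\theta$ denote the other $q-n$ coordinates. By the inverse function theorem,
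$$\Phi(u,\theta)=(u,-\nabla_ug(u,\theta),R\theta)$$
is bi-Lipschitz from an open neighborhood $V\subset\mathcal O$ onto an open set. Fix a countable cover of $\mathcal O$ by such neighborhoods.

For each $k$ and $V$, the set
$$X=\{(s,\eta)\in\mathbb R^n\times\mathbb R^{q-n}:(U(s),P(s),\eta)\in\Phi(V)\}$$
is open in $\mathbb R^q$. Define a Lipschitz map $\Theta:X\to\mathbb R^q$ by
$$\Phi^{-1}(U(s),P(s),\eta)=(U(s),\Theta(s,\eta)).\tag{6}$$
Every $(u,\theta)\in Z_k\cap V$ is the image under (6) of the point
$$\xi(u,\theta)=(2ku-\nabla_ug(u,\theta),R\theta)\in X.$$

**Step 2: Cells and values.** Fix a compact set $K\subset Z_k$. By Step 1, it is a finite union of Lipschitz images of bounded subsets of $\mathbb R^q$. For $0<r\le1$, it can therefore be partitioned into at most $Cr^{-q}$ sets of diameter at most $r$. We call them *cells*.

For $\zeta=(u,\theta)$, put $c(\zeta)=\Psi_\theta(u)$ and $W(\zeta)=\nabla_\theta g(u,\theta)$. Let $\zeta$ and $\zeta'=(u',\theta')$ lie in $K$. Add (4), with $p=-\nabla_ug(\zeta)$ and $z=u'$, to the Taylor expansion of $g$ at $\zeta$. The terms linear in $u'-u$ cancel, leaving
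$$c(\zeta')-c(\zeta)\ge\langle W(\zeta),\theta'-\theta\rangle-C\|\zeta'-\zeta\|^2.$$
Exchange the two points and use that $W$ is Lipschitz on $K$. This yields
$$|c(\zeta')-c(\zeta)-\langle W(\zeta),\theta'-\theta\rangle|\le C\|\zeta'-\zeta\|^2.\tag{7}$$

**Step 3: Covering the ties at two scales.** For $\delta>0$, let $\mathcal M(K,\delta)$ be the set of $\theta$ that have witnesses $\zeta=(u,\theta)$ and $\zeta'=(u',\theta)$ in $K$ with
$$c(\zeta)=c(\zeta'),\qquad\|W(\zeta)-W(\zeta')\|\ge\delta.$$
Each $Z_k$ is an increasing union of countably many compact sets. By Condition 2(b), $\mathcal M$ is therefore a countable union of sets $\mathcal M(K,\delta)$. It suffices to show that each has finite $\mathcal H^{q-1/3}$ measure.

Tile $\mathbb R^q$ by half-open cubes $Q$ of side $r$. Let $\nu(Q)$ count the cells that contain a point whose $\theta$-component lies in $Q$. Each cell is counted at most $2^q$ times, so
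$$\sum_Q\nu(Q)\le Cr^{-q}.$$
Call $Q$ *heavy* if $\nu(Q)>r^{-1/3}$, and *light* otherwise. There are at most $Cr^{-q+1/3}$ heavy cubes, and we put all of them into our cover.

To each $\theta\in\mathcal M(K,\delta)$ in a light cube, assign a triple consisting of that cube and the cells of two chosen witnesses. The number of triples is at most
$$\sum_{Q\text{ light}}\nu(Q)^2\le Cr^{-q-1/3}.$$
For each triple that occurs, fix one parameter $\bar\theta$ assigned to it, with witnesses $\bar\zeta,\bar\zeta'$. Let $\theta$, with witnesses $\zeta,\zeta'$, have the same triple. Apply (7) to the pairs $(\bar\zeta,\zeta)$ and $(\bar\zeta',\zeta')$ and subtract. The values of $c$ cancel, so
$$|\langle W(\bar\zeta)-W(\bar\zeta'),\theta-\bar\theta\rangle|\le Cr^2.$$
Thus $\theta$ lies in the intersection of $Q$ with a fixed slab of width $Cr^2/\delta$. This intersection is covered by $Cr^{-(q-1)}$ sets of diameter $r^2$, where $C$ now also depends on $\delta$.

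We have covered $\mathcal M(K,\delta)$ by sets of diameter at most $\sqrt q\,r$. The sum of the $(q-1/3)$-th powers of their diameters is at most
$$Cr^{-q+1/3}\,r^{q-1/3}+Cr^{-q-1/3}\,r^{-(q-1)}\,r^{2(q-1/3)}=2C.$$
Letting $r\to0$ and applying Proposition 1 proves part (1).

**Step 4: The linear rate.** A Lipschitz map $\Theta$ from an open subset of $\mathbb R^q$ to $\mathbb R^q$ is differentiable almost everywhere. It also satisfies $\operatorname{vol}\Theta(B)\le\int_B|\det D\Theta|$ for measurable $B$ [19, Chapter 3]. Hence the points where $D\Theta$ does not exist or is singular have a null image. Let $\mathcal N$ be the union of these images over all $k$ and $V$. Then $\mathcal M\cup\mathcal N$ is null.

Take $\theta\notin\mathcal M\cup\mathcal N$ and an admissible run with limit $u^*$. Choose $k$ as in (5) and $V\ni(u^*,\theta)$. The points $\xi^t=(p^t+2ku^t,R\theta)$ tend to $\xi^*=\xi(u^*,\theta)$, and $\Theta(\xi^*)=\theta$. For large $t$ we have $\xi^t\in X$ and $(u^t,\theta)\in V$, with
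$$\Phi(u^t,\Theta(\xi^t))=(u^t,p^t,R\theta),\qquad\Phi(u^t,\theta)=(u^t,p^t-w^t,R\theta).$$
Therefore $\|\Theta(\xi^t)-\Theta(\xi^*)\|\le C\|w^t\|$. Since $D\Theta(\xi^*)$ exists and is invertible, $\|\xi^t-\xi^*\|\le C\|w^t\|$ for large $t$. As $U$ is Lipschitz, (5) gives
$$\|u^{t+1}-u^*\|\le Cd_t.\tag{8}$$

Apply (4) at $(u^{t+1},p^{t+1})$ with $z=u^*$, and add the quadratic lower bound for $g(\cdot,\theta)$. This yields
$$\Psi_\theta(u^{t+1})-\Psi^*\le\|w^{t+1}\|\,\|u^{t+1}-u^*\|+C\|u^{t+1}-u^*\|^2\le Cd_t^2.$$
Set $e_t=\Psi_\theta(u^t)-\Psi^*+\tau_t\ge0$. By (3), $\beta d_t^2\le e_t-e_{t+1}$. Hence $e_{t+1}\le C(e_t-e_{t+1})+\tau_{t+1}$ for large $t$, and so
$$e_{t+1}\le\frac C{1+C}\,e_t+\tau_{t+1}.$$
Thus $e_t$ and $d_t$ decay geometrically. Part (2) follows from (8) and $\|v^t-u^{t+1}\|=d_t$. ∎

### C. Proof for Proposition 3

We use Whitney's extension theorem in the following form [20, Chapter VI, Theorem 4]. Suppose that bounded functions $h_0,h_1$ on a compact subset of $\mathbb R$ satisfy
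$$|h_1(s')-h_1(s)|\le C|s'-s|,\qquad|h_0(s')-h_0(s)-h_1(s)(s'-s)|\le C|s'-s|^2.\tag{9}$$
Then some $h:\mathbb R\to\mathbb R$ with Lipschitz derivative has $h=h_0$ and $h'=h_1$ on that set.

**Lemma 1.** (Many Double Tangents) *For each integer $N\ge2$ there are a compact metric space $\Omega$, continuous injections $x,z,\sigma:\Omega\to\mathbb R$ with $x(\Omega)\cap z(\Omega)=\emptyset$, and a function $h$ with Lipschitz derivative, such that on $\Omega$*
$$h'(x)=h'(z)=\sigma,\qquad h(z)-h(x)=\sigma\cdot(z-x).$$
*Moreover, $\dim_H\sigma(\Omega)=2\log N/\log(2N^3)$.*

*Proof.* Put $\lambda=1/(2N^3)$. If two sequences of integers $c_j,c_j'\in[0,N^3-1]$ first differ at index $k$, summing a geometric series gives
$$\tfrac12\lambda^k\le\Big|\sum_{j\ge1}(c_j-c_j')\lambda^j\Big|\le N^3\lambda^k.\tag{10}$$

Let $\Omega$ consist of the sequences $\omega=(a_j,b_j)_{j\ge1}$ with digits in $\{0,\dots,N-1\}$. Set $\rho(\omega,\omega')=\lambda^k$, where $k$ is the first index at which the sequences differ. This compact ultrametric space has $N^{2k}$ cylinders of diameter $\lambda^{k+1}$. The mass distribution principle, applied to the uniform measure, shows that its dimension is $2\log N/\log(2N^3)$.

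Let $\pi_j\omega$ keep the first $j-1$ pairs of $\omega$ and replace the others by zeros. Then $\rho(\pi_j\omega,\omega)\le\lambda^j$.

*The contact points.* Define
$$x_j=(a_{2j-1}+Na_{2j}+N^2b_j)\lambda^j,\qquad z_j=(b_{2j-1}+Nb_{2j}+N^2a_j)\lambda^j,$$
$$x=\sum_jx_j,\qquad z=D+\sum_jz_j,\qquad\alpha=\sum_ja_j\lambda^j,\qquad\hat\alpha=\sum_jNb_j\lambda^j,$$
where $D\ge2$ is chosen below. Thus $x$ reads the digits $a_j$ at double speed, and $z$ does the same for the digits $b_j$. By (10), both maps are continuous and injective. Their ranges lie in $[0,\frac12]$ and $[D,D+\frac12]$.

*The slopes.* On the Banach space of Lipschitz functions $\sigma:\Omega\to\mathbb R$, define
$$(E\sigma)(\omega)=\sum_j\big(\sigma(\pi_j\omega)-\sigma(\omega)\big)\big(z_j(\omega)-x_j(\omega)\big).$$
We check that $E$ is bounded. If $\sigma$ has Lipschitz constant $\ell$, the $j$-th term is at most $\ell N^3\lambda^{2j}$ in absolute value. Hence $\sup|E\sigma|\le\ell$. Now let $\rho(\omega,\omega')=\lambda^k$, and split $E\sigma(\omega)-E\sigma(\omega')$ into two parts.

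- If $2j<k$, then $\pi_j$, $x_j$ and $z_j$ agree at $\omega$ and $\omega'$. These terms contribute at most $\ell\lambda^k\sum_jN^3\lambda^j\le\ell\lambda^k$.
- The terms with $2j\ge k$ contribute at most $2\ell N^3\lambda^k/(1-\lambda^2)\le3N^3\ell\lambda^k$.

So $\operatorname{Lip}(E\sigma)\le4N^3\ell$. For large $D$, the Neumann series therefore solves
$$D\sigma=\alpha+\hat\alpha+E\sigma,\tag{11}$$
and $D\sigma\to\alpha+\hat\alpha$ in Lipschitz norm as $D\to\infty$. Fix $D$ with $\operatorname{Lip}(D\sigma-\alpha-\hat\alpha)\le\frac14$. By (10), the increments of $\alpha+\hat\alpha$ are at least $\rho/2$ in absolute value. Hence $\sigma$ is bi-Lipschitz, and $\sigma(\Omega)$ has the dimension of $\Omega$.

*The heights.* Put
$$F(\omega)=-\alpha(\omega)+\sum_j\sigma(\pi_j\omega)x_j(\omega),\qquad\hat F(\omega)=\hat\alpha(\omega)+\sum_j\sigma(\pi_j\omega)z_j(\omega).$$
Equation (11) says exactly that $\hat F-F=\sigma\cdot(z-x)$. Prescribe $(h_0,h_1)=(F,\sigma)$ at the points $x$, and $(h_0,h_1)=(\hat F,\sigma)$ at the points $z$. It remains to verify (9).

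Take $\omega\ne\omega'$, and write $\Delta$ for the value at $\omega'$ minus the value at $\omega$. Let $k$ now be the first index with $x_k(\omega)\ne x_k(\omega')$. By (10), $|\Delta x|\ge\lambda^k/2$. The digits $a_j$ agree for $j\le2k-2$, and the digits $b_j$ agree for $j\le k-1$. Consequently,
$$\rho(\omega,\omega')\le\lambda^k,\qquad|\Delta\sigma|\le\ell\lambda^k\le2\ell|\Delta x|,\qquad|\Delta\alpha|\le N^3\lambda^{2k-1}.$$
Furthermore,
$$\Delta F-\sigma(\omega)\Delta x=-\Delta\alpha+\sum_j\Big[\big(\sigma(\pi_j\omega')-\sigma(\omega)\big)x_j(\omega')-\big(\sigma(\pi_j\omega)-\sigma(\omega)\big)x_j(\omega)\Big].$$
The brackets with $j<k$ vanish. For $j\ge k$, both $\pi_j\omega$ and $\pi_j\omega'$ lie within $\lambda^k$ of $\omega$. Therefore
$$|\Delta F-\sigma(\omega)\Delta x|\le N^3\lambda^{2k-1}+4\ell N^3\lambda^{2k}\le C|\Delta x|^2.$$
This proves (9) on $x(\Omega)$. Exchanging the roles of $a$ and $b$ proves it on $z(\Omega)$. For one point from each set, (9) holds because the data are bounded and the sets are at distance at least $1$. Whitney's theorem now gives $h$. ∎

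*Proof of Proposition 3.* For each $N\ge2$, take the function of Lemma 1. Add a linear function so that the prescribed slopes become positive. Then multiply by a smooth, compactly supported cutoff that equals $1$ near the contact points.

Next apply a rescaling $h\mapsto\mu\delta^2h((\cdot-s_0)/\delta)$. This preserves double tangents and multiplies their slopes by $\mu\delta$. Choosing $\mu,\delta>0$ small, successively in $N$, gives functions $h_N$ such that:

- $h_N'$ is $1$-Lipschitz, and $h_N$ is supported in $(2+2^{-N},2+2^{1-N})$;
- the compact sets $Y_N\subset(0,2^{-N}]$ of prescribed slopes are pairwise disjoint;
- $\dim_HY_N=2\log N/\log(2N^3)$, which tends to $2/3$.

The sum $H=\sum_Nh_N$ is supported in $[2,3]$ and has a $1$-Lipschitz derivative, so $|H|\le1/8$. Define
$$\phi(u)=H(u_1)+\operatorname{dist}(u_1,[2,3])^2-\tfrac12u_1^2+\tfrac12\sum_{i\ge2}u_i^2.$$
This prior is coercive and has a Lipschitz gradient. Since $\phi+\|\cdot\|^2$ is convex, the subproblem defining $\mathcal P_3$ is strongly convex. It is also separable.

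For each prescribed double tangent, with slope $\sigma$ and contact points $x,z$, set
$$T(\sigma)=x,\qquad T(x)=z,\qquad T(z)=x.$$
Also set $T(0)=T(2)=2$. This defines a continuous function on a compact subset of $\mathbb R$, which we extend continuously to $\mathbb R$. Let $\mathcal G(u)=(T(u_1)-u_1,0,\dots,0)$.

Suppose that $y_1\in Y_N$, with contact points $x,z$. Up to a constant, the part of $\Psi_y$ that depends on $u_1$ is
$$H(u_1)+\operatorname{dist}(u_1,[2,3])^2-y_1u_1.$$
Both $x$ and $z$ are critical points of this function, so the first coordinate of $\mathcal P_3$ fixes them. They share one value, which is at most $1/8$. The value at the initial coordinate $y_1$ is $4-4y_1\ge3$.

In each other coordinate, $\mathcal P_3$ halves the distance to the minimizer $y_i/2$. Hence every proposal is accepted, and $u_1^t$ takes the values $x,z,x,z,\dots$ for $t\ge1$. If $n\ge2$ and $y_2\ne0$, every proposal decreases $\Psi_y$ strictly.

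The divergence set therefore contains every $Y_N\times\mathbb R^{n-1}$. Under the strict test, it contains the parts of these sets with $y_2\ne0$. In both cases its dimension is at least $n-1+2/3$, and Proposition 2 gives the matching upper bound. ∎
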